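# Sharp Pusey–Barrett–Rudolph Bounds for Pairs of Mixed Quantum States

Claude

*Autonomous unpublished manuscript*

**Abstract**—The Pusey–Barrett–Rudolph (PBR) theorem uses quantum state exclusion to show that, if independently prepared systems have independent physical states, then distinct pure states correspond to disjoint distributions of physical states. In this paper, we determine how close these distributions can be for two mixed states. We consider finite-dimensional systems and models that reproduce all joint measurements on any number of independently prepared systems. Our main finding is that the smallest possible relative entropy between the two distributions is the Belavkin–Staszewski divergence of the states. We likewise find the minimum of every operator convex $f$-divergence, and a single model attains all these minima. We also study the overlap of the distributions. For two qubit states, its maximum is the largest trace of a positive semidefinite operator lying below both states. If the PBR assumptions also cover preparations heralded by a single-system filter, the same formula holds for two states in any dimension and for any number of qubit states. Finally, for any finite number of states in any dimension, we prove that the Chernoff divergence of the distributions is at least the multivariate log-Euclidean Chernoff divergence of the states. In particular, a common overlap is possible if and only if the supports of the states share a nonzero vector.

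## I. Introduction

An ontological model explains quantum statistics by supposing that a system has a physical, or *ontic*, state $\lambda$ [1], [2]. A preparation of the quantum state $\rho_x$ samples $\lambda$ from a distribution $\mu_x$, and the outcome probabilities of a measurement depend on the preparation only through $\lambda$. The distance between these distributions measures how much of the preparation is recorded in the system.

Pusey, Barrett, and Rudolph [3] proved that the record is perfect for distinct pure states, provided that independently prepared systems have independent ontic states. Actual preparations are mixed, however, and their distributions may overlap. The question then becomes quantitative: how close can the distributions be?

### A. Literature review

The PBR argument rests on quantum state exclusion, in which an experimenter must name a state that was not prepared. Let $\omega(\mu_1,\mu_2)$ denote the overlap of the two distributions, and let $\rho_{\mathbf x}=\rho_{x_1}\otimes\cdots\otimes\rho_{x_n}$. The argument shows that

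$$\omega(\mu_1,\mu_2)^n\le\sum_{\mathbf x\in\{1,2\}^n}\mathrm{Tr}[\Lambda_{\mathbf x}\rho_{\mathbf x}]\tag{1}$$

for every measurement $(\Lambda_{\mathbf x})_{\mathbf x}$. For distinct pure states and large $n$, the right-hand side can be made zero. Without preparation independence, overlapping models exist [4], although their overlaps are restricted [5].

Less is known about mixed states. Inequality (1) tolerates noise [3], and the associated exclusion problem was studied for noisy states in Ref. [6]. Refs. [7], [8] bound overlaps without preparation independence, for preparations that are specified mixtures of other preparations. To our knowledge, the optimal consequences of preparation independence for general mixed states have not been determined.

The information theory of exclusion was developed by Mishra, Nussbaum, and Wilde [9] and by Ji, Mishra, Mosonyi, and Wilde [10]. The latter work, which is our starting point, bounds exclusion exponents by barycentric divergences built from the Umegaki and Belavkin–Staszewski divergences. It also points out that the optimization describing the exclusion error must range over Hermitian operators, and that restricting it to positive ones changes its value [10, Sec. IV-B]; see also Ref. [11]. We find that, in the cases specified below, preparation independence imposes exactly this restriction.

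The closest result of a different kind is due to Matsumoto [12]. He minimized classical $f$-divergences over *reverse tests*, in which each classical symbol prepares a quantum state. An ontological model need not assign a quantum state to $\lambda$, because it may simulate each measurement by an unrelated rule. This is the distinction between channels and statistical morphisms in Ref. [13]. If the mixed preparations were assumed to be randomizations over finitely many pure ones, the PBR theorem would reduce our problem to Matsumoto's. We assume nothing about the origin of the mixedness.

### B. Main results

Throughout, a *preparation-independent model* reproduces every joint measurement on every number of independently prepared finite-dimensional systems (Definition 1).

- For two states, we prove that (Theorem 8)
$$\min_{\mu_1,\mu_2}D(\mu_1\|\mu_2)=\widehat D(\rho_1\|\rho_2),\tag{2}$$
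where the minimum is over preparation-independent models and $\widehat D$ is the Belavkin–Staszewski divergence. The analogous identity holds for every operator convex $f$-divergence. By comparison, tests of $\rho_1^{\otimes n}$ against $\rho_2^{\otimes n}$ certify at most the Umegaki divergence.

- For the overlap of $r$ distributions, we prove that (Theorem 10)
$$\max_{\mu_1,\dots,\mu_r}\omega(\mu_1,\dots,\mu_r)=\max\{\mathrm{Tr}[\gamma]:0\le\gamma\le\rho_x\ \forall x\}\tag{3}$$
in three cases. For two qubit states, (3) holds with the maximum over all preparation-independent models. For two states in any dimension, and for any number of qubit states, it holds with the maximum over *heraldable* models, in which filtered preparations also obey the PBR assumptions (Definition 2). Without heralding, it holds within a factor of two for every pair of states. No choice of $n$ and measurement in (1) recovers (3) in general (Example 13).

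- For any finite tuple of states, we prove that every preparation-independent model satisfies (Theorem 14)
$$C(\mu_1,\dots,\mu_r)\ge C^\flat(\rho_1,\dots,\rho_r),\tag{4}$$
where $C$ is the multivariate classical Chernoff divergence and $C^\flat$ is the log-Euclidean one of Refs. [9], [10].

The first two results come from a Schwarz inequality (Theorem 5) and a conditional variant of it. The inequality says that every operator, Hermitian or not, is represented by a function of the ontic state with the same means and no larger second moment. Using non-Hermitian operators as estimators goes back to Yuen and Lax [14]. Our proof passes to a Gaussian limit in the manner of Le Cam [15], and a related use of the central limit theorem appears in the study of macroscopic locality [16].

### C. Outline of the paper

Section II collects notation and divergence measures. Section III defines the models and proves the Schwarz inequality. Sections IV, V, and VI prove (2), (3), and (4), respectively. Section VII summarizes the results and lists what remains open. Appendices A and B prove two technical lemmas.

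## II. Preliminaries

### A. Notation

We write $[r]=\{1,\dots,r\}$ and $\rho_{[r]}=(\rho_1,\dots,\rho_r)$, with $r\ge2$. The system $A$ has finite dimension $d$. Its states form the set $\mathsf D_A$, and its positive semidefinite operators form $\mathsf{PSD}_A$. The set of probability distributions on $[r]$ is $\mathsf P_r$. Inverses are taken on supports, $\|\cdot\|$ is the operator norm, and all positive operator-valued measures (POVMs) have finitely many outcomes. For an operator $X$ on $A$, we write $X_i$ for its action on the $i$th factor of $A^n$.

For finite measures $\mu_{[r]}$ on a measurable space $\Omega$, let $m_x$ be the density of $\mu_x$ with respect to $\mu_*=\sum_x\mu_x$. For $\mathbf x\in[r]^n$, let $\mu_{\mathbf x}=\mu_{x_1}\otimes\cdots\otimes\mu_{x_n}$.

The *parallel sum* of $\sigma_1,\sigma_2\in\mathsf{PSD}_A$ is $\sigma_1:\sigma_2=\sigma_2-\sigma_2(\sigma_1+\sigma_2)^{-1}\sigma_2$. It satisfies [17]

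$$\langle v|(\sigma_1:\sigma_2)|v\rangle=\min_{h_1+h_2=v}\big(\langle h_1|\sigma_1|h_1\rangle+\langle h_2|\sigma_2|h_2\rangle\big),\tag{5}$$

and hence $0\le\sigma_1:\sigma_2\le\sigma_x$ for $x=1,2$.

### B. Divergence measures

For a convex function $f$ on $(0,\infty)$ and probability measures $\mu_1,\mu_2$, let

$$D_f(\mu_1\|\mu_2)=\int m_2f(m_1/m_2)\,\mathrm d\mu_*,$$

with the integrand defined by its limit where a density vanishes. Every operator convex $f$ has a representation [18]

$$f(u)=f(1)+f'(1)(u-1)+\int_{[0,1]}\frac{(u-1)^2}{su+1-s}\,\mathrm dw_f(s),\tag{6}$$

with $w_f$ a finite positive measure. Consequently,

$$D_f(\mu_1\|\mu_2)=f(1)+\int_{[0,1]}J_s(\mu_1,\mu_2)\,\mathrm dw_f(s),\qquad J_s(\mu_1,\mu_2)=\int\frac{(m_1-m_2)^2}{sm_1+(1-s)m_2}\,\mathrm d\mu_*.\tag{7}$$

The relative entropy $D$ corresponds to $f(u)=u\ln u$, for which $\mathrm dw_f(s)=(1-s)\,\mathrm ds$.

For states $\rho_1,\rho_2$, put $\Sigma=\rho_1+\rho_2$ and diagonalize $\Sigma^{-1/2}\rho_1\Sigma^{-1/2}=\sum_yu_y|e_y\rangle\langle e_y|$ on the support of $\Sigma$. With $p_y=\langle e_y|\Sigma|e_y\rangle$, Matsumoto's reverse test [12] is

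$$\widehat\mu_1(y)=u_yp_y,\qquad\widehat\mu_2(y)=(1-u_y)p_y,\qquad\tau_y=p_y^{-1}\Sigma^{1/2}|e_y\rangle\langle e_y|\Sigma^{1/2}.\tag{8}$$

Substitution gives $\rho_x=\sum_y\widehat\mu_x(y)\tau_y$ and, for $s\in(0,1)$,

$$J_s(\widehat\mu_1,\widehat\mu_2)=\mathrm{Tr}\big[(\rho_1-\rho_2)(s\rho_1+(1-s)\rho_2)^{-1}(\rho_1-\rho_2)\big].\tag{9}$$

For operator convex $f$, the *maximal $f$-divergence* is $\widehat D_f(\rho_1\|\rho_2)=D_f(\widehat\mu_1\|\widehat\mu_2)$. For invertible states it equals $\mathrm{Tr}[\rho_2f(\rho_2^{-1/2}\rho_1\rho_2^{-1/2})]$ [12]. The choice $f(u)=u\ln u$ gives the *Belavkin–Staszewski divergence* [19]

$$\widehat D(\rho_1\|\rho_2)=\mathrm{Tr}\big[\rho_1\ln(\rho_1^{1/2}\rho_2^{-1}\rho_1^{1/2})\big],$$

which is infinite unless $\mathrm{supp}(\rho_1)\subseteq\mathrm{supp}(\rho_2)$. Power functions give the geometric Rényi divergences of orders in $(0,1)\cup(1,2]$.

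For $s_{[r]}\in\mathsf P_r$, define

$$U_s(\mu_{[r]})=-\ln\int\prod_xm_x^{s_x}\,\mathrm d\mu_*,\qquad U_s^\flat(\rho_{[r]})=\inf_{\tau\in\mathsf D_A}\sum_xs_xD(\tau\|\rho_x).\tag{10}$$

Here $D(\tau\|\rho)=\mathrm{Tr}[\tau(\ln\tau-\ln\rho)]$ is the Umegaki divergence, which is infinite unless $\mathrm{supp}(\tau)\subseteq\mathrm{supp}(\rho)$, and labels with $s_x=0$ are omitted. The second quantity is the log-Euclidean barycentric Rényi divergence of Ref. [20], up to normalization, and the umlaut information [21] of the ensemble. The suprema of the two quantities over $s_{[r]}$ are $C(\mu_{[r]})$ and $C^\flat(\rho_{[r]})$.

### C. Overlap measures

The *overlap* of $\mu_{[r]}$ is $\omega(\mu_{[r]})=\int\min_xm_x\,\mathrm d\mu_*$. For $\rho_{[r]}\in\mathsf{PSD}_A^{[r]}$, we consider two quantum counterparts:

$$\omega_{\mathrm H}(\rho_{[r]})=\max_{\gamma=\gamma^\dagger}\{\mathrm{Tr}[\gamma]:\gamma\le\rho_x\ \forall x\}=\min\Big\{\sum_x\mathrm{Tr}[\Lambda_x\rho_x]:\Lambda_x\ge0,\ \sum_x\Lambda_x=I\Big\},\tag{11}$$

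$$\omega_+(\rho_{[r]})=\max_{\gamma\ge0}\{\mathrm{Tr}[\gamma]:\gamma\le\rho_x\ \forall x\}=\inf\Big\{\sum_x\mathrm{Tr}[\Lambda_x\rho_x]:\Lambda_x>0,\ \sum_x\Lambda_x\ge I\Big\}.\tag{12}$$

The second equality in each line is semidefinite duality, which applies because the minimizations are strictly feasible. When prior probabilities are absorbed into the operators $\rho_x$, the quantity $\omega_{\mathrm H}$ is the error probability of state exclusion.

## III. Preparation-Independent Models

### A. Setting

We allow unnormalized operators and measures, so that prior probabilities and heralding probabilities can be absorbed into them.

**Definition 1** (Preparation-independent model). A tuple $\mu_{[r]}$ of finite measures on $\Omega$ is a *preparation-independent model* of $\rho_{[r]}\in\mathsf{PSD}_A^{[r]}$ if, for every $n$ and every POVM $(\Lambda_k)_k$ on $A^n$, there are measurable *response functions* $\xi_k:\Omega^n\to[0,1]$ with $\sum_k\xi_k=1$ and

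$$\mathrm{Tr}[\Lambda_k\rho_{\mathbf x}]=\int\xi_k\,\mathrm d\mu_{\mathbf x}\qquad\forall k,\ \mathbf x\in[r]^n.\tag{13}$$

If this is required only for $n=1$, we call $\mu_{[r]}$ a *single-system model*.

These are the assumptions of Ref. [3]. The response functions may depend arbitrarily on the whole POVM. The trivial POVM shows that $\mu_x(\Omega)=\mathrm{Tr}[\rho_x]$.

**Definition 2** (Heraldable model). A preparation-independent model is *heraldable* if the following holds for every finite family of operators $F_j$ on $A$ with $\sum_jF_j^\dagger F_j=I$. There are measurable functions $\eta_j\ge0$ on $\Omega$, with $\sum_j\eta_j=1$, such that for each $j$ the tuple $(\eta_j\mu_x)_x$ is a preparation-independent model of $(F_j\rho_xF_j^\dagger)_x$.

In words, a filter applied to one system responds to that system's ontic state, and its heralded outputs are again independent preparations. The filter may disturb the ontic state, since a stochastic update can be absorbed into later response functions. Heralding is used only in Theorem 10(ii) and its supporting Lemma 11.

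**Example 3** (State-valued models). Let $\Omega$ be finite, and suppose that $\rho_x=\sum_\lambda\mu_x(\lambda)\tau_\lambda$ for some states $\tau_\lambda$, as in the model of Ref. [22]. Then $\xi_k(\boldsymbol\lambda)=\mathrm{Tr}[\Lambda_k(\tau_{\lambda_1}\otimes\cdots\otimes\tau_{\lambda_n})]$ satisfies (13). The model is heraldable, because $\eta_j(\lambda)=\mathrm{Tr}[F_j\tau_\lambda F_j^\dagger]$ produces a model of the same kind.

### B. A Schwarz inequality

For $c\in\mathbb C^\ell$ and $h\in\mathbb R^\ell$, write $c\cdot h=\sum_kc_kh_k$, and let $|c|$ denote the Euclidean norm.

**Lemma 4** (Gaussian deconvolution). *Let $V\ge0$ and $c\in\mathbb C^\ell$. Suppose that positive measures $M_n$ on $\mathbb R^\ell$ satisfy*

$$\lim_{n\to\infty}\int e^{h\cdot u}\,\mathrm dM_n(u)=\big(V+|c\cdot h|^2\big)e^{|h|^2/2}\qquad\forall h\in\mathbb R^\ell.\tag{14}$$

*Then $|c|^2\le V$.*

*Proof.* The transforms are eventually bounded at every $h$. Hence the measures are tight, and each function $e^{h\cdot u}$ is uniformly integrable. A subsequence therefore converges weakly to a positive measure $M$ whose Laplace transform is the right-hand side of (14).

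Let $N$ be the standard Gaussian measure. The signed measure

$$\big(V-|c|^2+|c\cdot u|^2\big)\,\mathrm dN(u)$$

has the same Laplace transform, so it equals $M$. Its density is continuous and thus nonnegative everywhere. Evaluating it at $u=0$ proves the claim. ∎

**Theorem 5** (Schwarz inequality for ontic states). *Let $\mu_{[r]}$ be a preparation-independent model of $\rho_{[r]}$. Let $a_x\ge0$, and put $\sigma=\sum_xa_x\rho_x$ and $\nu=\sum_xa_x\mu_x$. For every operator $X$ on $A$, there is a bounded measurable $g:\Omega\to\mathbb C$ such that*

$$\int g\,\mathrm d\mu_x=\mathrm{Tr}[X\rho_x]\quad\text{whenever }a_x>0,\qquad\int|g|^2\,\mathrm d\nu\le\mathrm{Tr}[X\sigma X^\dagger].\tag{15}$$

*Proof.* The case $\sigma=0$ is trivial. Otherwise, discard the labels with $a_x=0$ and rescale so that $\mathrm{Tr}[\sigma]=1$. Subtracting $z=\mathrm{Tr}[X\sigma]$ from both $X$ and $g$ preserves the equalities in (15) and lowers both sides of the inequality by $|z|^2$. We may thus assume that $\mathrm{Tr}[X\sigma]=0$ and $X\ne0$. Put $V=\mathrm{Tr}[X\sigma X^\dagger]$.

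*Step 1: Choice of $g$.* Let $\mathcal L\subseteq L^2(\nu)$ be the real span of the bounded functions $\mathrm d\mu_x/\mathrm d\nu$. By (13) with $n=1$, every linear relation among the $\mu_x$ also holds among the $\rho_x$. Hence $\mathrm d\mu_x/\mathrm d\nu\mapsto\rho_x$ extends to a linear map $\Phi$ from $\mathcal L$ to the Hermitian operators. It satisfies $\Phi(1)=\sigma$ and $\mathrm{Tr}[\Phi(\varphi)]=\int\varphi\,\mathrm d\nu$. By multilinearity, (13) implies

$$\mathrm{Tr}\big[\Lambda_k\,\Phi(\varphi)^{\otimes n}\big]=\int\xi_k(\boldsymbol\lambda)\prod_{i=1}^n\varphi(\lambda_i)\,\mathrm d\nu^{\otimes n}\qquad\forall\varphi\in\mathcal L.\tag{16}$$

Choose an orthonormal basis $1,t_1,\dots,t_\ell$ of $\mathcal L$, and write $t=(t_1,\dots,t_\ell)$. Set

$$c_k=\mathrm{Tr}[X\Phi(t_k)],\qquad g=c\cdot t.$$

The identity $\int g\varphi\,\mathrm d\nu=\mathrm{Tr}[X\Phi(\varphi)]$ holds on the basis, and so on all of $\mathcal L$. This gives the equalities in (15). Since $\int|g|^2\,\mathrm d\nu=|c|^2$, it remains to prove that $|c|^2\le V$. This is trivial if $\ell=0$.

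*Step 2: A collective measurement.* Define

$$E_n=\frac1n\Big(\sum_{i=1}^nX_i\Big)^\dagger\Big(\sum_{i=1}^nX_i\Big),\qquad0\le E_n\le n\|X\|^2I.$$

The operator $E_n/(n\|X\|^2)$ belongs to a two-outcome POVM. Let $\zeta_n$ be its response function multiplied by $n\|X\|^2$, so that $0\le\zeta_n\le n\|X\|^2$.

Fix $h\in\mathbb R^\ell$, and put $\sigma_h=\Phi(1+h\cdot t/\sqrt n)$. This operator is Hermitian with unit trace, and $\mathrm{Tr}[X\sigma_h]=c\cdot h/\sqrt n$. Therefore

$$\int\zeta_n\prod_{i=1}^n\Big(1+\frac{h\cdot t(\lambda_i)}{\sqrt n}\Big)\mathrm d\nu^{\otimes n}=\mathrm{Tr}[X\sigma_hX^\dagger]+(n-1)\big|\mathrm{Tr}[X\sigma_h]\big|^2\longrightarrow V+|c\cdot h|^2.\tag{17}$$

Here the equality follows from (16), after separating the diagonal and off-diagonal terms of $E_n$.

*Step 3: The Gaussian limit.* Let $G_n\subseteq\Omega^n$ be the set on which

$$\Big\|\frac1n\sum_it(\lambda_i)t(\lambda_i)^{\mathsf T}-I\Big\|\le n^{-1/8}.$$

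Since $t$ is bounded, Hoeffding's inequality gives $\nu^{\otimes n}(G_n^{\mathrm c})\le2\ell^2e^{-bn^{3/4}}$ for some $b>0$. The integrand in (17) is at most $n\|X\|^2e^{O(\sqrt n)}$ in absolute value, so the contribution of $G_n^{\mathrm c}$ tends to zero.

Put $S_n=n^{-1/2}\sum_it(\lambda_i)$. Expanding the logarithm gives, uniformly on $G_n$,

$$\prod_{i=1}^n\Big(1+\frac{h\cdot t(\lambda_i)}{\sqrt n}\Big)=\exp\Big(h\cdot S_n-\frac{|h|^2}2+O(n^{-1/8})\Big).\tag{18}$$

Let $M_n$ be the image under $S_n$ of the positive measure $\mathbf 1_{G_n}\zeta_n\,\nu^{\otimes n}$. It does not depend on $h$, and (17) and (18) show that it satisfies (14). Lemma 4 gives $|c|^2\le V$. ∎

**Remark 6** (Recovery of the PBR theorem). Distinct pure states $\psi_1,\psi_2$ are linearly independent, so some operator satisfies $X|\psi_x\rangle=(-1)^x|\psi_x\rangle$. Theorem 5 with $a_1=a_2=1/2$ gives $\int g\,\mathrm d\mu_x=(-1)^x$ and $\int|g|^2\,\mathrm d\nu\le1$. Thus $g=(-1)^x$ almost surely under $\mu_x$, and the two distributions are disjoint.

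**Remark 7** (What the proof uses). Only two-outcome measurements enter the proof. Moreover, the bound $\xi_k\le1$ can be relaxed to $\xi_k\le e^{o(n)}$, by replacing $n^{-1/8}$ with a sequence that tends to zero slowly enough. Theorem 5 therefore also covers models that postselect with a success probability $e^{-o(n)}$ that does not depend on the preparation.

## IV. Ontic Divergences of Two States

In this section, we show that no preparation-independent model improves on the reverse test (8), even though such a model need not assign quantum states to ontic states.

**Theorem 8** (Optimal ontic divergences). *Let $\mu_1,\mu_2$ be a preparation-independent model of $\rho_1,\rho_2\in\mathsf D_A$. For every operator convex $f$ on $(0,\infty)$,*

$$D_f(\mu_1\|\mu_2)\ge\widehat D_f(\rho_1\|\rho_2).\tag{19}$$

*The model (8) attains equality for all such $f$. Furthermore, if $D(\mu_1\|\mu_2)=\widehat D(\rho_1\|\rho_2)<\infty$, then the likelihood ratio of $\mu_1$ to $\mu_2$ has, under each preparation, the same law as in (8).*

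*Proof.* Fix $s\in(0,1)$, and put

$$\sigma=s\rho_1+(1-s)\rho_2,\qquad\Delta=\rho_1-\rho_2,\qquad X=\Delta\sigma^{-1}.$$

By (9), both $\mathrm{Tr}[X\Delta]$ and $\mathrm{Tr}[X\sigma X^\dagger]$ equal $\widehat J_s:=J_s(\widehat\mu_1,\widehat\mu_2)$. Take $g$ from Theorem 5 with $\nu=s\mu_1+(1-s)\mu_2$. Then

$$\widehat J_s^{\,2}=\Big|\int g\,\mathrm d(\mu_1-\mu_2)\Big|^2\le J_s(\mu_1,\mu_2)\int|g|^2\,\mathrm d\nu\le J_s(\mu_1,\mu_2)\,\widehat J_s.\tag{20}$$

Here the first inequality is the Cauchy–Schwarz inequality, and the other two steps use (15).

Thus $J_s(\mu_1,\mu_2)\ge\widehat J_s$ on $(0,1)$. For any pair of distributions, $(1-s)J_s$ increases to $J_0$ as $s\searrow0$, and $sJ_s$ increases to $J_1$ as $s\nearrow1$. The inequality therefore extends to the endpoints, and (7) gives (19). The pair (8) is a model by Example 3, and it attains equality by the definition of $\widehat D_f$.

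For the last claim, finite equality for $f(u)=u\ln u$ forces $J_s(\mu_1,\mu_2)=\widehat J_s$ for almost every $s$. Put $\bar\mu=(\mu_1+\mu_2)/2$ and $t=\mathrm d(\mu_1-\mu_2)/\mathrm d\bar\mu\in[-2,2]$. Then

$$J_s(\mu_1,\mu_2)=\int\frac{t^2}{1+(s-1/2)t}\,\mathrm d\bar\mu.$$

This function is analytic on $(0,1)$, and its Taylor coefficients at $s=1/2$ determine the moments of $t$ of order at least two. The moments of orders zero and one are $1$ and $0$. Hence the bounded variable $t$ has the same law under $\bar\mu$ in both models. Since $\mathrm d\mu_1=(1+t/2)\,\mathrm d\bar\mu$ and $\mathrm d\mu_2=(1-t/2)\,\mathrm d\bar\mu$, the claim follows. ∎

In particular, the smallest ontic Rényi divergence of each order in $(0,1)\cup(1,2]$ is the geometric Rényi divergence. The largest ontic Bhattacharyya coefficient is $\mathrm{Tr}[\rho_1\#\rho_2]$, where $\#$ is the matrix geometric mean.

## V. Ontic Overlap

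The overlap is not governed by an operator convex function, and the model (8) need not maximize it. In this section, we first record the optimum for a single system and then determine the effect of preparation independence.

### A. A single system

**Proposition 9** (Overlap without preparation independence). *The largest overlap of a single-system model of $\rho_{[r]}\in\mathsf{PSD}_A^{[r]}$ is $\omega_{\mathrm H}(\rho_{[r]})$.*

*Proof.* The upper bound is standard [3], [8]: every POVM $\Lambda_{[r]}$ satisfies

$$\sum_x\mathrm{Tr}[\Lambda_x\rho_x]=\sum_x\int\xi_x\,\mathrm d\mu_x\ge\omega(\mu_{[r]}).$$

For attainment, write $w=\omega_{\mathrm H}(\rho_{[r]})$ and put $\mu_x=w\delta_0+(\mathrm{Tr}[\rho_x]-w)\delta_x$ on $\{0\}\cup[r]$. Every POVM $(\Lambda_k)_k$ satisfies $\sum_k\min_x\mathrm{Tr}[\Lambda_k\rho_x]\ge w$, because grouping its outcomes by the minimizing label gives an exclusion measurement. Choose $0\le b_k\le\min_x\mathrm{Tr}[\Lambda_k\rho_x]$ with $\sum_kb_k=w$. Then

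$$\xi_k(0)=\frac{b_k}w,\qquad\xi_k(x)=\frac{\mathrm{Tr}[\Lambda_k\rho_x]-b_k}{\mathrm{Tr}[\rho_x]-w}$$

satisfy (13), with arbitrary responses at points of measure zero. ∎

### B. Independently prepared systems

**Theorem 10** (Optimal ontic overlap). *Every $\rho_{[r]}\in\mathsf{PSD}_A^{[r]}$ has a heraldable model with overlap $\omega_+(\rho_{[r]})$. Conversely, let $\mu_{[r]}$ be any preparation-independent model of $\rho_{[r]}$.*

*(i) If $r=d=2$, then $\omega(\mu_{[r]})\le\omega_+(\rho_{[r]})$.*

*(ii) If the model is heraldable and $\min\{r,d\}=2$, then $\omega(\mu_{[r]})\le\omega_+(\rho_{[r]})$.*

*(iii) If $r=2$, then $\omega(\mu_{[r]})\le2\,\mathrm{Tr}[\rho_1:\rho_2]\le2\,\omega_+(\rho_{[r]})$.*

By (12), the task is to extend the exclusion bound of Proposition 9 to families with $\sum_x\Lambda_x\ge I$, which are not measurements. The next two lemmas provide the families that we need.

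**Lemma 11** (Overlap bound with heralding). *Let $\mu_{[r]}$ be a heraldable model of $\rho_{[r]}$, and let $(P_j)_{j\in[k]}$ be a POVM on $A$. For each $j$, let $X^{(j)}$ be an operator, and let $(x_y,\alpha_y,\beta_y)_{y\in Y_j}$ be a finite family in $[r]\times\mathbb C^2$ such that*

$$\sum_{y\in Y_j}|\alpha_y+\beta_yz|^2\ge1\qquad\forall z\in\mathbb C.\tag{21}$$

*Put $K_y=\alpha_yI+\beta_yX^{(j)}$ for $y\in Y_j$. Then*

$$\omega(\mu_{[r]})\le\sum_j\sum_{y\in Y_j}\mathrm{Tr}\big[P_jK_y\rho_{x_y}K_y^\dagger\big].\tag{22}$$

*Proof.* First let $k=1$. Apply Theorem 5 to $X^{(1)}$ with $a_x=\sum_{y:x_y=x}|\beta_y|^2$. Then

$$\omega(\mu_{[r]})\le\sum_y\int|\alpha_y+\beta_yg|^2\,\mathrm d\mu_{x_y}\le\sum_y\mathrm{Tr}\big[K_y\rho_{x_y}K_y^\dagger\big].$$

Here the first inequality uses (21) pointwise, and the second follows by expanding the squares and using (15). This case does not use heralding.

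For general $k$, take the invertible filter operators $F_j=((1-\varepsilon)P_j+\varepsilon I/k)^{1/2}$. Apply the first case to the model $(\eta_j\mu_x)_x$ of $(F_j\rho_xF_j)_x$, with the operator $F_jX^{(j)}F_j^{-1}$. This gives

$$\int\eta_j\min_xm_x\,\mathrm d\mu_*\le\sum_{y\in Y_j}\mathrm{Tr}\big[F_j^2K_y\rho_{x_y}K_y^\dagger\big].$$

Sum over $j$ and let $\varepsilon\searrow0$. ∎

**Lemma 12** (Overlap bound without heralding). *Let $\mu_1,\mu_2$ be a preparation-independent model of $\rho_1,\rho_2\in\mathsf{PSD}_A$. For every POVM $(P_0,P_1,P_2)$ on $A$ and every $s\in(0,1)$,*

$$\omega(\mu_1,\mu_2)\le\mathrm{Tr}[P_1\rho_1]+\mathrm{Tr}[P_2\rho_2]+\mathrm{Tr}\Big[P_0\Big(\frac{\rho_1}s:\frac{\rho_2}{1-s}\Big)\Big].\tag{23}$$

*Proof.* See Appendix A. ∎

*Proof of Theorem 10.* Let $\gamma$ be optimal in (12). The decompositions $\rho_x=\gamma+(\rho_x-\gamma)$ give the state-valued model

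$$\mu_x=\mathrm{Tr}[\gamma]\,\delta_0+\mathrm{Tr}[\rho_x-\gamma]\,\delta_x,$$

which has overlap $\mathrm{Tr}[\gamma]$ and is heraldable by Example 3.

Part (iii) follows from Lemma 12 with $P_0=I$ and $s=1/2$, together with the feasibility of $\rho_1:\rho_2$ in (12).

For the other parts, fix $\Lambda_x>0$ with $S:=\sum_x\Lambda_x\ge I$. By (12), it suffices to bound the overlap by $T:=\sum_x\mathrm{Tr}[\Lambda_x\rho_x]$.

*Part (ii) for $r=2$.* Put $X=S^{-1}\Lambda_1$ and $Q=S^{-1}\Lambda_1S^{-1}$. Then $Q>0$ and $I-Q\ge S^{-1}\Lambda_2S^{-1}>0$. Since $I-X=S^{-1}\Lambda_2$, it follows that

$$X^\dagger Q^{-1}X=\Lambda_1,\qquad(I-X)^\dagger(I-Q)^{-1}(I-X)\le\Lambda_2.\tag{24}$$

Write $Q=\sum_js_jP_j$ in spectral form, with $s_j\in(0,1)$. For outcome $j$, use $K=X/\sqrt{s_j}$ with label $1$ and $K=(I-X)/\sqrt{1-s_j}$ with label $2$. Condition (21) holds because

$$\frac{|z|^2}{s_j}+\frac{|1-z|^2}{1-s_j}\ge(|z|+|1-z|)^2\ge1.$$

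By (24), the right-hand side of (22) is at most $T$.

*Part (ii) for $d=2$.* Dividing all $\Lambda_x$ by the smallest eigenvalue of $S$ does not increase $T$. We may thus assume that $S=|v\rangle\langle v|+c|w\rangle\langle w|$, with $v,w$ orthonormal and $c\ge1$. Consider the POVM

$$P_x=\Lambda_x/c\quad(x\in[r]),\qquad P_0=(1-1/c)|v\rangle\langle v|.\tag{25}$$

For outcome $x\in[r]$, use the single triple $(x,1,0)$. These outcomes contribute $T/c$ to (22).

For outcome $0$, decompose $\Lambda_x=\sum_{y:x_y=x}|h_y\rangle\langle h_y|$, and set

$$\alpha_y=\langle h_y|v\rangle,\qquad\beta_y=\langle h_y|w\rangle,\qquad X^{(0)}=|v\rangle\langle w|.$$

Then $\sum_y|\alpha_y+\beta_yz|^2=1+c|z|^2\ge1$ and $\langle v|K_y=\langle h_y|$. This outcome contributes $(1-1/c)T$, so the total is $T$.

*Part (i).* Use the same normalization and the POVM (25). Put $s=\langle v|\Lambda_1|v\rangle\in(0,1)$ and $h_x=\Lambda_xv$, so that $h_1+h_2=v$ and $\langle v|\Lambda_2|v\rangle=1-s$. The Cauchy–Schwarz inequality gives

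$$\Lambda_1\ge\frac{|h_1\rangle\langle h_1|}s,\qquad\Lambda_2\ge\frac{|h_2\rangle\langle h_2|}{1-s}.$$

By (5), $\langle v|(\frac{\rho_1}s:\frac{\rho_2}{1-s})|v\rangle\le T$. Lemma 12 now bounds the overlap by $T/c+(1-1/c)T=T$. ∎

### C. Comparison with the PBR inequality

Inequality (1) is limited by the two-sided quantity of Refs. [9]–[11],

$$\kappa(\rho_{[r]})=\max\{\mathrm{Tr}[\gamma]:-\rho_x\le\gamma\le\rho_x\ \forall x\}.$$

Indeed, a feasible $\gamma$ equals $\rho_x^{1/2}B_x\rho_x^{1/2}$ with $B_x$ a Hermitian contraction, and so $\gamma^{\otimes n}\le\rho_{\mathbf x}$ for every $\mathbf x$. The right-hand side of (1) is therefore at least $\kappa^n$ for every $n$ and every measurement.

**Example 13** (Noisy qubit states). Let

$$\rho_{1},\rho_2=\frac12\begin{pmatrix}1+c&\pm b\\\pm b&1-c\end{pmatrix},\qquad b,c>0,\quad b+c\ge1,\quad b^2+c^2\le1.$$

Then

$$\omega_{\mathrm H}=1-b,\qquad\kappa\ge c\sqrt{\frac{1-b^2-c^2}{1-c^2}},\qquad\omega_+=\frac{1-b^2-c^2}{2(1-c)}.\tag{26}$$

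The first value is one minus the trace distance. The second bound is witnessed by $\gamma=\frac\theta2\,\mathrm{diag}(1+c,c-1)$ with $\theta^2=1-b^2/(1-c^2)$. For the third, symmetry allows us to take $\gamma=\mathrm{diag}(g_0,g_1)$, and the constraint becomes

$$g_0\le\frac{1+c}2-\frac{b^2}{2(1-c-2g_1)},\qquad g_1<\frac{1-c}2.$$

Since $b\ge1-c$, the sum $g_0+g_1$ is largest at $g_1=0$.

The states $|0\rangle$ and $|+\rangle$ of Ref. [3], mixed with white noise of weight $\varepsilon$, correspond up to a unitary to $b=c=(1-\varepsilon)/\sqrt2$. For $\varepsilon=0.01$, a single system permits an overlap of about $0.300$, and (1) cannot certify any bound below $0.138$. By Theorem 10(i), the true maximum is about $0.033$. As $\varepsilon\searrow0$, the true maximum is of order $\varepsilon$, whereas (1) gives no better than order $\sqrt\varepsilon$.

## VI. Multiple States in Any Dimension

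In this section, we give a bound with no restriction on $r$ or $d$. It rests on exclusion among a small number of random product states.

**Theorem 14** (Log-Euclidean bound on the ontic distributions). *Let $\mu_{[r]}$ be a preparation-independent model of $\rho_{[r]}\in\mathsf D_A^{[r]}$. Then*

$$U_s(\mu_{[r]})\ge U_s^\flat(\rho_{[r]})\qquad\forall s_{[r]}\in\mathsf P_r,\tag{27}$$

*and hence $C(\mu_{[r]})\ge C^\flat(\rho_{[r]})$. Moreover, a preparation-independent model with positive overlap exists if and only if $\bigcap_x\mathrm{supp}(\rho_x)\ne\{0\}$.*

**Lemma 15** (Exclusion among random product states). *Let $s_{[r]}\in\mathsf P_r$ have full support, and let $R<U_s^\flat(\rho_{[r]})$. Draw $L=n^2$ strings $\mathbf x_1,\dots,\mathbf x_L\in[r]^n$ with all entries independent and distributed as $s_{[r]}$. With probability tending to one, there is a POVM $\Lambda_{[L]}$ such that*

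$$\sum_{l=1}^L\mathrm{Tr}[\Lambda_l\rho_{\mathbf x_l}]\le2e^{-nR}.$$

*Proof.* See Appendix B. ∎

*Proof of Theorem 14.* Discard the labels with $s_x=0$, and assume that $B:=\int\prod_xm_x^{s_x}\,\mathrm d\mu_*$ is positive, since otherwise (27) is trivial. For small $\delta>0$, let $B_\delta>0$ be the same integral over $\Omega_\delta=\{\min_xm_x\ge\delta\}$. Let $\pi$ be the probability measure on $\Omega_\delta$ with density $\prod_xm_x^{s_x}/B_\delta$. Define, on $\Omega_\delta$,

$$W(x,\lambda)=\ln\frac{B_\delta\,m_x(\lambda)}{\prod_{x'}m_{x'}(\lambda)^{s_{x'}}}.$$

Then $\mu_x\ge e^{W(x,\cdot)}\pi$. The function $W$ is bounded and has mean $\ln B_\delta$ under $s_{[r]}\otimes\pi$.

Fix $R<U_s^\flat(\rho_{[r]})$ and $\varepsilon>0$. Draw the strings of Lemma 15 and, independently, $\boldsymbol\lambda\sim\pi^{\otimes n}$. By Hoeffding's inequality and a union bound, with probability tending to one,

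$$\sum_{i=1}^nW(x_{l,i},\lambda_i)\ge n(\ln B_\delta-\varepsilon)\qquad\forall l\in[L].\tag{28}$$

For large $n$, we can therefore fix strings for which the POVM of Lemma 15 exists and (28) holds on a set of $\pi^{\otimes n}$-measure at least $1/2$. Its response functions sum to one, so

$$2e^{-nR}\ge\sum_l\int\xi_l\,\mathrm d\mu_{\mathbf x_l}\ge\tfrac12e^{n(\ln B_\delta-\varepsilon)}.$$

Letting $n\to\infty$ and then $\varepsilon,\delta\searrow0$ gives $-\ln B\ge R$. This proves (27).

If the supports share no nonzero vector, then $U_s^\flat=\infty$ for uniform $s_{[r]}$, so $\min_xm_x=0$ almost everywhere. If they share one, then $\omega_+(\rho_{[r]})>0$, and Theorem 10 supplies a model with positive overlap. ∎

**Remark 16** (Tightness and compatibility). For commuting states, the model given by a common eigenbasis attains equality in (27). We do not claim that (27) is optimal otherwise. The support condition in Theorem 14 is the Brun–Finkelstein–Mermin criterion for the compatibility of state assignments [23].

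## VII. Conclusion

### A. Summary of results

We determined what the PBR assumptions imply for the operator convex $f$-divergences between the ontic distributions of two finite-dimensional mixed states. The optimal bounds are the maximal quantum $f$-divergences (Theorem 8). This characterizes the Belavkin–Staszewski divergence as the least relative entropy of any classical description that reproduces all measurements on independently prepared systems.

For the overlap, a single system permits the Hermitian optimum that describes state exclusion (Proposition 9). Preparation independence reduces it to the positive optimum for two qubit states and, with heralding, whenever $\min\{r,d\}=2$ (Theorem 10). For general tuples, we obtained a log-Euclidean bound and an exact criterion for a nonzero overlap (Theorem 14).

### B. Future directions

We have not determined the largest overlap when both $r$ and $d$ are at least three, even for heraldable models. We also do not know whether heralding can be removed from Theorem 10(ii). The difficulty for $r=2$ is that its proof uses a different weight $s_j$ for each filter outcome, whereas Lemma 12 allows only one.

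Our lower bounds match state-valued models, but we have not shown that every preparation-independent model assigns a quantum state to each ontic state. Finally, the proofs take the number of systems to infinity. Explicit finite-$n$ inequalities would be needed to test these bounds experimentally.

## Appendix A: Proof of Lemma 12

The proof repeats the Gaussian argument of Theorem 5 on the systems that yield the outcome $0$. We may assume that $\rho_1+\rho_2\ne0$. Write $\omega=\omega(\mu_1,\mu_2)$.

*Step 1: Notation.* Choose $a_1,a_2>0$ proportional to $1/s$ and $1/(1-s)$, such that $\sigma=a_1\rho_1+a_2\rho_2$ has unit trace. Put

$$\nu=a_1\mu_1+a_2\mu_2,\qquad q_x=a_x\frac{\mathrm d\mu_x}{\mathrm d\nu},\qquad\phi=\min\Big\{\frac{q_1}{a_1},\frac{q_2}{a_2}\Big\},\qquad K=\frac1{a_1}+\frac1{a_2}.$$

Then $q_1+q_2=1$ and $\int\phi\,\mathrm d\nu=\omega$. The parallel sum in (23) equals $K(a_1\rho_1:a_2\rho_2)$.

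Choose $b\in[0,1]$ such that $\Delta=a_2\rho_2-b\sigma$ satisfies $\mathrm{Tr}[P_0\Delta]=0$. Set

$$t=q_2-b,\qquad Y=\Delta\sigma^{-1},\qquad J=\mathrm{Tr}[P_0\Delta\sigma^{-1}\Delta].$$

Since $Kq_1q_2$ is a convex combination of $q_1/a_1$ and $q_2/a_2$, expansion gives

$$\phi\le Kq_1q_2=K\big(b^2q_1+(1-b)^2q_2-t^2\big),\tag{29}$$

$$a_1\rho_1:a_2\rho_2=b^2a_1\rho_1+(1-b)^2a_2\rho_2-\Delta\sigma^{-1}\Delta.\tag{30}$$

If $J=0$, take single-system response functions $\xi_j$ for the POVM $(P_0,P_1,P_2)$. Bound $\phi$ by $q_j/a_j$ in $\int\xi_j\phi\,\mathrm d\nu$ for $j=1,2$, and by (29) with $t^2$ dropped for $j=0$. Together with (30), this gives (23). Henceforth let $0<\varepsilon<J$.

*Step 2: Reduction to a single configuration.* Call $(\mathbf j,\boldsymbol\lambda)\in\{0,1,2\}^n\times\Omega^n$ *typical* if

$$\frac1n\sum_i\phi(\lambda_i)\ge\omega-\varepsilon,\qquad\Big|\frac1n\sum_{i:j_i=j}q_x(\lambda_i)-a_x\mathrm{Tr}[P_j\rho_x]\Big|\le\varepsilon\quad\forall j,x.\tag{31}$$

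Put $J_{\mathrm{emp}}=\frac1n\sum_{i:j_i=0}t(\lambda_i)^2$. We claim that some typical configuration, for some $n$, has $J_{\mathrm{emp}}>J-\varepsilon$.

Given such a configuration, bound $\phi(\lambda_i)$ by $q_j(\lambda_i)/a_j$ when $j_i=j\in\{1,2\}$, and by (29) when $j_i=0$. Then (30) and (31) give (23) up to an error $O(\varepsilon)$. Since $\varepsilon$ is arbitrary, it suffices to prove the claim.

*Step 3: A measurement.* With $P_{\mathbf j}=P_{j_1}\otimes\cdots\otimes P_{j_n}$, define

$$E_{\mathbf j}=\frac1n\Big(\sum_{i:j_i=0}Y_i\Big)^\dagger P_{\mathbf j}\Big(\sum_{i:j_i=0}Y_i\Big)\le\sum_{i:j_i=0}Y_i^\dagger P_{\mathbf j}Y_i.\tag{32}$$

Here the inequality is the operator Cauchy–Schwarz inequality. It implies $\sum_{\mathbf j}E_{\mathbf j}\le n\|Y\|^2I$, so these operators can be rescaled and completed to a POVM. Hence there are functions $\zeta_{\mathbf j}\ge0$ with $\sum_{\mathbf j}\zeta_{\mathbf j}\le n\|Y\|^2$ and $\int\zeta_{\mathbf j}\,\mathrm d\mu_{\mathbf x}=\mathrm{Tr}[E_{\mathbf j}\rho_{\mathbf x}]$.

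Consider the finite measure

$$\mathbb Q_n(\mathbf x,\mathbf j,\mathrm d\boldsymbol\lambda)=\zeta_{\mathbf j}(\boldsymbol\lambda)\prod_iq_{x_i}(\lambda_i)\,\nu^{\otimes n}(\mathrm d\boldsymbol\lambda).$$

It has three properties.

1. Its $\boldsymbol\lambda$-marginal is at most $n\|Y\|^2\nu^{\otimes n}$.
2. By (32), its $(\mathbf x,\mathbf j)$-marginal is at most a sum of $n$ product measures, each of mass $J$. Under each of them, after normalization, all but one of the pairs $(x_i,j_i)$ have the law $a_x\mathrm{Tr}[P_j\rho_x]$.
3. Given $(\mathbf j,\boldsymbol\lambda)$, the labels $x_i$ are independent, with laws $(q_x(\lambda_i))_x$.

Apply Hoeffding's inequality to each property. The first controls the average of $\phi$. The second compares the empirical frequency of $(x,j)$ with $a_x\mathrm{Tr}[P_j\rho_x]$. The third compares that frequency with $\frac1n\sum_{i:j_i=j}q_x(\lambda_i)$. It follows that the atypical configurations have exponentially small $\mathbb Q_n$-measure.

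*Step 4: The Gaussian limit.* Fix $h\in\mathbb R$, and put $\sigma_h=\sigma+h\Delta/\sqrt n$. By multilinearity,

$$\int\prod_{i:j_i=0}\Big(1+\frac{ht(\lambda_i)}{\sqrt n}\Big)\mathrm d\mathbb Q_n=\mathrm{Tr}[P_0Y\sigma_hY^\dagger]+(n-1)\big|\mathrm{Tr}[P_0Y\sigma_h]\big|^2\longrightarrow J+h^2J^2.\tag{33}$$

Here the equality follows by expanding (32) and summing over each $j_i$ separately. A system carrying no factor $Y$ or $Y^\dagger$ contributes $1+h\,\mathrm{Tr}[P_0\Delta]/\sqrt n=1$. The limit uses $Y\sigma=\Delta$, which gives $\mathrm{Tr}[P_0Y\sigma_h]=hJ/\sqrt n$.

The integrand in (33) is at most $e^{|h|\sqrt n}$ in absolute value, so atypical configurations contribute $o(1)$. With $S_n=n^{-1/2}\sum_{i:j_i=0}t(\lambda_i)$, the integrand equals

$$\exp\Big(hS_n-\frac{h^2J_{\mathrm{emp}}}2+O(n^{-1/2})\Big)$$

uniformly in the configuration.

Suppose that the claim is false, so that every typical configuration has $J_{\mathrm{emp}}\le J':=J-\varepsilon$. Let $Z$ be an independent standard Gaussian variable. Let $M_n$ be the image, under

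$$\frac{S_n+\sqrt{J'-J_{\mathrm{emp}}}\;Z}{\sqrt{J'}},$$

of the restriction of $\mathbb Q_n$ to typical configurations. By (33), the Laplace transforms of $M_n$ converge to $(J+h^2J^2/J')e^{h^2/2}$. Lemma 4 gives $J^2/J'\le J$, contradicting $J'<J$. ∎

## Appendix B: Proof of Lemma 15

Fix a real number $R'$ with $R<R'<U_s^\flat(\rho_{[r]})$.

*Step 1: Choice of a Rényi parameter.* For $\varepsilon>0$, we have $\rho_x^t\le(\rho_x+\varepsilon I)^t=I+t\ln(\rho_x+\varepsilon I)+O(t^2)$. Therefore

$$\limsup_{t\searrow0}\mathrm{Tr}\Big[\Big(\sum_xs_x\rho_x^t\Big)^{1/t}\Big]\le\mathrm{Tr}\Big[e^{\sum_xs_x\ln(\rho_x+\varepsilon I)}\Big]=\exp\Big(-\min_{\tau\in\mathsf D_A}\sum_xs_xD(\tau\|\rho_x+\varepsilon I)\Big).$$

Here the equality is the Gibbs variational principle. As $\varepsilon\searrow0$, the objective functions increase and are continuous on a compact set, so their minima increase to $U_s^\flat(\rho_{[r]})$. We can thus fix $t\in(0,1)$ with

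$$\mathrm{Tr}\Big[\Big(\sum_xs_x\rho_x^t\Big)^{1/t}\Big]\le e^{-R'}.\tag{34}$$

*Step 2: Binary tests.* For positive semidefinite $\sigma_1,\sigma_2$, Ref. [24] shows that

$$\min_{0\le T\le I}\big(\mathrm{Tr}[T\sigma_1]+\mathrm{Tr}[(I-T)\sigma_2]\big)\le\mathrm{Tr}[\sigma_1^{1-t}\sigma_2^t].$$

Let $\mathbb E$ denote the average over $\mathbf x\sim s_{[r]}^{\otimes n}$. Minimizing over families $0\le T_{\mathbf x}\le I$, we obtain

$$\min_{(T_{\mathbf x})}\Big(\|\mathbb E\,T_{\mathbf x}\|+e^{nR}\,\mathbb E\,\mathrm{Tr}[(I-T_{\mathbf x})\rho_{\mathbf x}]\Big)\le e^{nRt}\max_{\tau\in\mathsf D_{A^n}}\mathrm{Tr}\Big[\tau^{1-t}\Big(\sum_xs_x\rho_x^t\Big)^{\otimes n}\Big]\le\theta_n,\tag{35}$$

where $\theta_n=e^{-nt(R'-R)}$. Here the first inequality writes the norm as a maximum over states and applies the minimax theorem. The second follows from Hölder's inequality and (34).

*Step 3: Sampling.* Take an optimal family in (35), and write $T_l=T_{\mathbf x_l}$. Since $e^T\le I+2T$ for $0\le T\le I$, the Ahlswede–Winter inequality [25] gives

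$$\Pr\Big[\Big\|\sum_lT_l\Big\|\ge\frac L6\Big]\le d^ne^{-L/6}\big\|\mathbb E\,e^{T_{\mathbf x}}\big\|^L\le d^ne^{-L/6+2\theta_nL}\longrightarrow0.$$

Together with Markov's inequality, this shows that, with probability tending to one,

$$\Big\|\frac1L\sum_lT_l\Big\|\le\frac16,\qquad\frac1L\sum_l\mathrm{Tr}[(I-T_l)\rho_{\mathbf x_l}]\le e^{-nR}.\tag{36}$$

*Step 4: Normalization.* On Hermitian operators with the operator norm, define

$$\mathcal E(Z)=\frac1L\sum_l(I-T_l)Z(I-T_l).$$

By (36) and $T_l^2\le T_l$, each of the three terms of $\mathcal E(Z)-Z$ has norm at most $\|Z\|/6$. Hence $\|\mathrm{id}-\mathcal E\|\le1/2$. The series $Z=\sum_{k\ge0}(\mathrm{id}-\mathcal E)^k(I)$ therefore solves $\mathcal E(Z)=I$ and satisfies $\|Z-I\|\le1$, that is, $0\le Z\le2I$.

The operators $\Lambda_l=\frac1L(I-T_l)Z(I-T_l)$ thus form a POVM, and $\Lambda_l\le\frac2L(I-T_l)$. The second inequality in (36) completes the proof. ∎
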